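# Error Bounds through Shocks for Jin–Xin Relaxation PINNs on Hyperbolic Systems, without Variation Bounds on the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the training loss of a Jin–Xin relaxation network controls its distance to the entropy solution of a hyperbolic system, through shock formation and wave interactions. The result covers genuinely nonlinear $2\times2$ systems with a convex entropy, including shallow water, and the full Euler equations of a polytropic gas. The data have small total variation and are constant outside a bounded interval. The network takes values in a small ball that does not depend on the relaxation parameter $\varepsilon$, and no estimate on its total variation or derivatives is required. The local $L^1$ error is at most $C\big((\mathcal L_{\rm data}+\mathcal L_{\rm pde}/\varepsilon)^{1/2}+\varepsilon^{1/23}\big)$, where the losses are squared $L^2$ norms of the residuals. The dependence on $\mathcal L_{\rm pde}/\varepsilon$ is optimal. In particular, a loss of size $o(\varepsilon)$ forces convergence, while no tolerance proportional to $\varepsilon$ does.

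## 1. Introduction

Let $\bar u$ be the entropy solution of the system
$$\partial_tu+\partial_xf(u)=0,\qquad u(0,x)=u_0(x),\tag{1.1}$$
where $u:[0,T]\times\mathbb R\to\mathbb R^n$. Since $\bar u$ contains shocks, a physics-informed neural network (PINN) cannot fit (1.1) in strong form. Lorin, Tang, Yang and Zhu [24] train the network on the Jin–Xin system [21] instead. They lower the relaxation parameter $\varepsilon$ in stages and end each stage when the loss falls below a multiple of $\varepsilon$.

The basic question is whether a small loss implies that the network is close to $\bar u$. The $\varepsilon$-uniform estimate in [24] assumes a uniform Lipschitz bound on the solution, which excludes shocks, and the convergence theorem there is scalar. Its authors point out that their shallow-water and Euler computations lie outside the theory. Systems are hard because their $L^1$ theory applies only to functions of small total variation, and training provides no such bound.

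**Related work.** Three lines of work bear on the question.

*Relaxation limits* for exact solutions were established by Natalini [26] for scalar laws, by Serre [27] through compensated compactness, and by Bianchini [2] for systems with data of small variation.

*Residual estimates* valid at shocks exist for scalar laws [8, 13, 16], and the ratio of loss to viscosity appears in the scalar variational theory of [1]. For systems, the relative entropy bounds of [17] degenerate at shocks, while the bounds of [6, 18] need control of the total variation of the approximation.

*Weighted relative entropies with shifts* [19, 22, 23] avoid variation bounds. They give stability of small BV solutions of $2\times2$ systems among bounded exact entropy solutions with strong traces [11], with a Hölder modulus [9]; see [9] for further inviscid results. They also give the inviscid limit of the barotropic Navier–Stokes equations, without a rate [10], and the stability of entropy waves of the full Euler system among vanishing dissipation limits [15]. These works allow large perturbations, but they concern exact solutions.

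Our main result, Theorem 3.6, is the estimate
$$\sup_{t\le T}\|u(t)-\bar u(t)\|_{L^1(I)}\le C\Big(\big(\mathcal L_{\rm data}+\varepsilon^{-1}\mathcal L_{\rm pde}\big)^{1/2}+\varepsilon^{1/23}\Big)\tag{1.2}$$
on bounded intervals $I$. It holds for genuinely nonlinear $2\times2$ systems with a convex entropy and for the full Euler system, with small BV data that are constant outside a bounded interval. The network must approach the far-field states in $L^2$ and take values in a fixed small ball. Both conditions can be built into the architecture. Its total variation may be arbitrarily large. We know of no earlier residual bound for systems with shocks that has this feature. Proposition 4.1 shows that the loss term in (1.2) is optimal.

The proof compares the network with a front-tracking function whose shocks are steered by the network. Shifted fronts and weights built from Glimm's functional come from [11], layers attached to fronts from [10], and the final $L^1$ comparison from [9]. The shock estimate follows the scheme of [22, 23], with weights scaled as in [19]. The temperature weight at contacts is that of [28]. Three further ingredients are needed here.

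1. Relaxation dissipates no derivative. We recover the necessary Poincaré inequality with a hypocoercive corrector in the spirit of [14] and a sharp Hardy inequality.
2. We add the entropy densities of the layers, rather than their profiles. The entropy balance is linear in these densities, so each front can be estimated separately.
3. We run the front tracking in the mass coordinate of the network and restart it periodically. This handles contacts and makes the number of interactions polynomial in the accuracy.

Section 2 fixes the setting, Section 3 proves (1.2), Section 4 shows its sharpness, and Section 5 concludes. Appendix A describes the shock profiles.

## 2. The Jin–Xin relaxation and its residuals

### 2.1. Relaxation formulation

The Jin–Xin system for $U=(u,v)$ is
$$\partial_tu+\partial_xv=0,\qquad \varepsilon(\partial_tv+a^2\partial_xu)=f(u)-v.\tag{2.1}$$
Fix a state $u_*$. Write $\mathcal U(b)=(b,f(b))$, $U_*=\mathcal U(u_*)$, $\mathsf MU=(v,a^2u)$ and $j=v-f(u)$.

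**Assumption 2.1.** The flux is smooth near $u_*$. The matrix $f'(u_*)$ has real eigenvalues $\lambda_1<\dots<\lambda_n$, and $a>\max|\lambda_i|$. One of the following holds.

- **(A)** $n=2$, both fields are genuinely nonlinear, and there is a smooth entropy pair $(\eta,q)$ with $\eta''(u_*)>0$.
- **(B)** (1.1) is the Euler system of a polytropic gas, and $u_*$ has positive density and temperature. Here $u=(\rho,\rho\mathsf V,\mathsf E)$, $\eta=-\rho\mathsf S$ and $q=-\rho\mathsf V\mathsf S$, where $\mathsf V$ is the velocity and $\mathsf S$ the specific entropy.

Choose eigenvectors $e_i$ of $f'(u_*)$ that are orthonormal for $\eta''(u_*)$, and put $\ell_i=\eta''(u_*)e_i$. Orient them so that $\kappa_i=\ell_i\cdot f''(u_*)(e_i,e_i)>0$ for $i=1,n$. For $w\in\mathbb R^n$ we write $w_i=\ell_i\cdot w$ and $w_\perp=(w_2,\dots,w_n)$.

We use the kinetic entropy of [4, 27]. Define $h^\pm$ locally by $h^\pm\big(\frac12(b\pm f(b)/a)\big)=\frac12(\eta\pm q/a)(b)$. At this point $\nabla h^\pm=\nabla\eta(b)$ and $D^2h^\pm=2\eta''(1\pm f'/a)^{-1}>0$. With $F^\pm=\frac12(u\pm v/a)$, set
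$$H(U)=h^+(F^+)+h^-(F^-),\qquad G(U)=a\big(h^+(F^+)-h^-(F^-)\big).$$
Then $H$ is uniformly convex near $U_*$, and $DG=DH\,\mathsf M$. At $\mathcal U(b)$ we have $H=\eta(b)$, $G=q(b)$ and $DH=(\nabla\eta(b),0)$. Hence
$$H_v(U)=\mathsf N(U)j,\qquad \mathsf N(U_*)=\eta''(a^2-f'^2)^{-1}>0,\tag{2.2}$$
with $\mathsf N$ smooth. Put $\iota w=(w,f'(u_*)w)$. Differentiating along the equilibrium manifold gives, at $U_*$,
$$D^2H\,\iota w=(\eta''w,0),\qquad D^2H_v(\iota w,\iota w)=-\mathsf Nf''(w,w).\tag{2.3}$$
The relative entropy and its flux are
$$H(U|\tilde U)=H(U)-H(\tilde U)-DH(\tilde U)(U-\tilde U),$$
$$G(U|\tilde U)=G(U)-G(\tilde U)-DH(\tilde U)\mathsf M(U-\tilde U).$$
At two equilibria they reduce to the usual $\eta(u|b)$ and $q(u;b)$.

### 2.2. PINN approximation and residuals

**Definition 2.2.** Let $r,L,T>0$. The datum $u_0$ is *$r$-small* if it is constant on $(-\infty,-L)$ and on $(L,\infty)$, and $\|u_0-u_*\|_\infty+\mathrm{TV}(u_0)\le r$. Put $U_0=\mathcal U(u_0)$. A function $U\in C^1([0,T]\times\mathbb R)$ with bounded derivatives is *$r$-admissible* if
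$$|U-U_*|\le r,\qquad U-U_0\in C([0,T];L^2(\mathbb R)).$$

The size of the derivatives never enters our estimates, and neither does the architecture of the network. The residuals are
$$R_u=\partial_tu+\partial_xv,\qquad R_v=\varepsilon(\partial_tv+a^2\partial_xu)+j.$$
The losses are the integral versions of those in [24]:
$$\mathcal L_{\rm data}=\|U(0)-U_0\|_{L^2(\mathbb R)}^2,\qquad \mathcal L_{\rm pde}=\|(R_u,R_v)\|^2_{L^2((0,T)\times\mathbb R)}.$$
We measure the generalization error by
$$\mathcal E=\big(\mathcal L_{\rm data}+\varepsilon^{-1}\mathcal L_{\rm pde}\big)^{1/2}.$$

## 3. Theoretical analysis

Throughout this section $u_0$ is $r$-small, $U$ is $r$-admissible, $\mathcal E\le1$ and $\varepsilon\le 1$. The symbol $\|\cdot\|$ denotes the $L^2(\mathbb R)$ norm at a fixed time.

We first fix a large number $\Lambda$ and then take $r$ small. The constants $C_0,c_0$ depend only on the system, $u_*$ and $a$. Constants that multiply $r$ may also depend on $\Lambda$. Other constants may depend on $r,L,T$ as well. The scales are
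$$\delta=\varepsilon^{1/23},\qquad \tau=\delta^2,\qquad h=\delta^4,\qquad d=\delta^{16}.$$
From Section 3.2 on, $\delta$ is assumed small.

### 3.1. The entropy balance

Consider pairs
$$\Phi=AH(U)-B\cdot U+c_1,\qquad \Gamma=AG(U)-B\cdot\mathsf MU+c_2,$$
whose coefficients $A,B,c_1,c_2$ are locally Lipschitz in $(t,x)$. Let
$$\mathcal T(\Phi,\Gamma)=\int(\partial_t\Phi+\partial_x\Gamma)\,dx,$$
where the derivatives act only on the coefficients. Suppose that, as $x\to\pm\infty$, the pair converges exponentially to a multiple of the relative entropy pair at the far-field state. The chain rule and a cutoff in $x$ then give
$$\frac d{dt}\int\Phi\,dx=\mathcal T(\Phi,\Gamma)+\int\Phi_u\cdot R_u\,dx+\frac1\varepsilon\int\Phi_v\cdot(R_v-j)\,dx.\tag{3.1}$$
The right side is linear in $(\Phi,\Gamma)$. By (2.2),
$$H_v\cdot(R_v-j)\le-c|j|^2+C|R_v|^2.\tag{3.2}$$

**Lemma 3.1.** We have $\sup_t\|U-U_0\|\le C$ and $\int_0^T\|j\|^2dt\le C\varepsilon$.

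*Proof.* Interpolate between the two far-field relative entropy pairs with a fixed smooth step function of $x$. Then $|\mathcal T|\le C$ and $\|\Phi_u\|^2\le C(1+\int\Phi\,dx)$. Apply (3.1), (3.2) and Grönwall's inequality. ∎

### 3.2. Labels, fronts and passive layers

Set $(\varrho,\pi)=(1,0)$ in case (A). In case (B), let $\varrho$ and $\pi$ be the first components of $u$ and $v$. Fix a unit interval $I_0$ far to the left, depending only on $L$ and $T$. Define the *label*
$$\xi(t,x)=\int_{I_0}\Big(\int_{x_0}^x\varrho(t,y)\,dy-\int_0^t\pi(t',x_0)\,dt'\Big)dx_0.\tag{3.3}$$
The map $\xi(t,\cdot)$ is uniformly bi-Lipschitz, and
$$\xi_x=\varrho,\qquad \xi_t=-\pi+\zeta,\qquad |\zeta|\le C(1+|x|)^{1/2}\|R_u\|.$$

A *front* $\alpha$ consists of two states $u_\alpha^\pm=u_*+O(r)$ and a label $\xi_\alpha(t)$, which stays in a bounded interval. Its strength $s_\alpha$ and nominal speed $\mu_\alpha$ are defined as follows.

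- A shock or rarefaction front of family $i\in\{1,n\}$ has $s_\alpha=\ell_i\cdot(u_\alpha^+-u_\alpha^-)$. Shocks have $s_\alpha<0$, and rarefaction fronts have $0<s_\alpha\le\delta$. We put $\mu_\alpha=\varrho\sigma-\pi$, evaluated at $\mathcal U(u_\alpha^+)$. Here $\sigma$ is the shock speed, or $\lambda_i(u_\alpha^+)$ for a rarefaction front.
- A contact, in case (B), has $s_\alpha=\log(\vartheta^+/\vartheta^-)$, where $\vartheta$ is the temperature, and $\mu_\alpha=0$.
- A *non-physical* front is an arbitrary jump, assigned to family $n+1$. It has a fixed speed larger than all the others. Its strength is $s_\alpha=K_0|u_\alpha^+-u_\alpha^-|$, with $K_0$ so large that the Riemann fan of the jump has total strength at most $s_\alpha/2$.

Each front carries weights $A_\alpha^\pm=1+O(r)$ with
$$\log\frac{A_\alpha^+}{A_\alpha^-}=\begin{cases}-\Lambda|s_\alpha|&\text{for family }1,\\ \Lambda|s_\alpha|&\text{for family }n,\\ s_\alpha&\text{for a contact},\\ 0&\text{for a non-physical front}.\end{cases}\tag{3.4}$$
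Put $(\Phi_\alpha^\pm,\Gamma_\alpha^\pm)=A_\alpha^\pm\,(H,G)\big(U|\mathcal U(u_\alpha^\pm)\big)$.

A *layer* is a pair $(\Phi_\alpha,\Gamma_\alpha)$ that connects these two pairs. We write $\mathcal T_\alpha=\mathcal T(\Phi_\alpha,\Gamma_\alpha)$. The reflection $(x,v,f)\mapsto(-x,-v,-f)$ exchanges families $1$ and $n$ and preserves strengths and (3.4). It therefore suffices to treat family $1$ among these two. We abbreviate $\ell=\ell_1$ and $\kappa=\kappa_1$.

A shock is *active* if $|s_\alpha|\ge\delta^6$. All other fronts are *passive* and move with $\dot\xi_\alpha=\mu_\alpha$. Let $\varphi$ be a smooth monotone step from $0$ to $1$, with $\varphi'$ supported in $[-\frac14,\frac14]$. The layer of a passive front is
$$\Phi_\alpha=\Phi_\alpha^-+\varphi\Big(\frac{\xi-\xi_\alpha}d\Big)(\Phi_\alpha^+-\Phi_\alpha^-),$$
and likewise for $\Gamma_\alpha$.

**Lemma 3.2 (passive layers).** If $\Lambda$ is large and $r$ is small, then
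$$\mathcal T_\alpha\le C|s_\alpha|\big(\chi_\alpha+\|R_u\|+d^{-1/2}\|j\|\big).$$
Here $\chi_\alpha=\delta^2$ for rarefaction fronts, $\chi_\alpha=0$ for contacts, and $\chi_\alpha=1$ otherwise.

*Proof.* Let $\Delta$ denote the difference between the $+$ and $-$ quantities. Then
$$\mathcal T_\alpha=\int d^{-1}\varphi'\,\big[\varrho\,\Delta\Gamma-(\pi+\mu_\alpha-\zeta)\Delta\Phi\big]dx.$$
As functions of $U$, both $\Delta\Phi$ and $\Delta\Gamma$ are $O(|s_\alpha|)$ in $C^1$. Dropping $\zeta$ and replacing $U$ by $\mathcal U(u)$ therefore costs at most the last two terms of the bound. It remains to show that
$$P(u):=\Delta\big(Aq(u;\cdot)\big)-\hat\sigma(u)\,\Delta\big(A\eta(u|\cdot)\big)\le C|s_\alpha|\chi_\alpha,$$
where $\hat\sigma=(\pi+\mu_\alpha)/\varrho$ at $\mathcal U(u)$. This is clear when $\chi_\alpha=1$.

For a contact, $\hat\sigma=\mathsf V$. Let $\mathsf P$ be the pressure and $\mathsf G$ the specific Gibbs energy. The Gibbs relation gives
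$$\vartheta_b\,\eta(u|b)=-\rho(\vartheta_b\mathsf S+\mathsf G_b)+\cdots,\qquad \vartheta_b\,q(u;b)=-\rho\mathsf V(\vartheta_b\mathsf S+\mathsf G_b)+\cdots.$$
The omitted terms depend on $b$ only through $\mathsf V_b$ and $\mathsf P_b$, which do not jump. Since $A^\pm$ is proportional to $\vartheta^\pm$, we get $P=0$.

For a rarefaction front of strength $s$, let $b(\theta)$, $0\le\theta\le s$, be the integral curve from $u^-$ to $u^+$, with $\ell\cdot b'=1$. Put $w=u-b(\theta)$. The vector $\ell^\theta=\eta''(b)b'=\ell+O(r)$ is a left eigenvector of $f'(b)$. Differentiating in $\theta$ gives
$$P=-\int_0^sA^-e^{-\Lambda\theta}\Big[\Lambda\big(q(u;b)-\hat\sigma\eta(u|b)\big)+\ell^\theta\cdot\big(f(u)-f(b)-\hat\sigma w\big)\Big]d\theta.$$
We have $|\hat\sigma-\lambda_1(b)|\le C_0(s+|w_\perp|)+O(r|w|)$. In case (A) this is immediate. In case (B), $\varrho(\hat\sigma-\lambda_1(b))$ is the first component of $f(u)-f(b)-\lambda_1(b)w$, up to $O(s)$. By Taylor expansion, the bracket is at least
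$$\Lambda c_0|w_\perp|^2+\tfrac\kappa2w_1^2-C_0|w||w_\perp|-C_0s|w|-O(r|w|^2).$$
For $\Lambda$ large and $r$ small this is at least $c|w|^2-C_0s|w|\ge-Cs^2$. Hence $P\le Cs^3\le Cs\delta^2$. ∎

### 3.3. Shock layers

Consider an active $1$-shock with speed $\sigma$, and put $s=|s_\alpha|$ and $\nu=a^2-\sigma^2$. By Appendix A, (2.1) has a travelling wave $\tilde U(y)=(\tilde u,\tilde v)$ joining $\mathcal U(u^-)$ to $\mathcal U(u^+)$. It satisfies
$$\tilde v'=\sigma\tilde u',\qquad \tilde j:=\tilde v-f(\tilde u)=-\varepsilon\nu\tilde u'.\tag{3.5}$$
The function $z=\ell\cdot(u^--\tilde u)/s$ increases from $0$ to $1$, with $z(0)=\frac12$, and
$$z'=(1+O(r))\frac{\kappa s}{2\varepsilon\nu}z(1-z),\qquad |z''|\le C_0\frac s\varepsilon z',\qquad \tilde u'=-sz'(e_1+O(r)).\tag{3.6}$$
Let $\|\cdot\|_z$ be the $L^2$ norm for the probability measure $dz=z'(y)\,dy$. A bar over a function of $y$ denotes its mean for this measure.

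We centre the profile at the unique point $x_\alpha(t)$ for which $\int\xi(t,x_\alpha+y)\,dz=\xi_\alpha(t)$. With $y=x-x_\alpha$, define
$$W=U-\tilde U,\quad w=u-\tilde u,\quad k=j-\tilde j,\quad g=\ell\cdot w,\quad p=\ell\cdot(v-\tilde v-\sigma w).$$
Note that $|W|$ is comparable to $|w|+|k|$. The label moves according to
$$\dot\xi_\alpha=\int\big((\sigma+\kappa\bar g)\varrho-\pi\big)\,dz.\tag{3.7}$$
The right side is Lipschitz in $\xi_\alpha$. By (3.5), $\sigma\varrho-\pi$ equals $\mu_\alpha$ along the profile. Using this, and differentiating the centring condition, we get
$$|\dot\xi_\alpha-\mu_\alpha|\le C_0\|W\|_z,\qquad \dot x_\alpha=\sigma+\omega,\qquad \omega=\kappa\bar g+O(\|R_u\|).\tag{3.8}$$

The layer is $(\Phi_\alpha,\Gamma_\alpha)=A\,(H,G)(U|\tilde U)$, with $A=A^-e^{-\Lambda sz}$. We add to it the corrector
$$\mathcal K_\alpha=-\beta\int Zp\,dy,\qquad \beta=\frac{3\kappa s}{2\nu},\qquad Z=\mathcal Pg,\qquad (\mathcal Pb)(y)=\int_{-\infty}^y(b-\bar b)\,dz.$$

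The *window* of the shock is $\mathcal W=\{x:|\xi(t,x)-\xi_\alpha|\le d/4\}$. The profile has width $\varepsilon/s\le\delta d$. Outside $\mathcal W$, the function $z(1-z)$ is therefore $O(e^{-c/\delta})$ and decays exponentially. Since $|Z|\le Cz(1-z)$, the contribution of $\mathbb R\setminus\mathcal W$ to any integral below that contains a factor $z'$, $Z$ or $\tilde j$ is at most $C\Theta$, apart from terms in $R_u$. Here
$$\Theta(t)=\delta^6\big(1+\varepsilon^{-1}\|R_v\|^2\big).$$

**Lemma 3.3 (active layers).** If $\Lambda$ is large and $r$ is small, then $|\mathcal K_\alpha|\le C\varepsilon$ and, for almost every $t$,
$$\begin{aligned}\mathcal T_\alpha+\dot{\mathcal K}_\alpha+\frac1\varepsilon\int_{\mathcal W}A\big(H_v(U)-H_v(\tilde U)\big)&\cdot(R_v-j)\,dx\\ &\le-cs\|W\|_z^2+\frac C\varepsilon\int_{\mathcal W}|R_v|^2dx+Cs\|R_u\|+C\Theta.\end{aligned}\tag{3.9}$$
Moreover,
$$|\mathcal T_\alpha|+|\dot{\mathcal K}_\alpha|+\frac1\varepsilon\int|H_v(\tilde U)||R_v-j|\,dx\le C\big(1+s\|R_u\|+(s/\varepsilon)^{1/2}\|R_v\|\big).\tag{3.10}$$

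*Proof.* Let $\mathcal D=\varepsilon^{-1}\int_{\mathcal W}|k|^2dx$. We write $\mathcal R$ for any quantity bounded in absolute value by
$$Cr\big(s\|w\|_z^2+\mathcal D\big)+\frac C\varepsilon\int_{\mathcal W}|R_v|^2dx+Cs\|R_u\|+C\Theta.$$
Since $z'\le C_0s/\varepsilon$, we have $s\|k\|_z^2\le Cs^2\mathcal D+C\Theta$. As $s=O(r)$, it follows that both $rs\|W\|_z^2$ and $s\|W\|_z\|k\|_z$ are of type $\mathcal R$.

*Step 1: the weight and the shift.* The shifted profile satisfies $\tilde U_t+\mathsf M\tilde U_x=(0,-\tilde j/\varepsilon)-\omega\tilde U'$. Since $D^2H\,\mathsf M$ is symmetric,
$$\mathcal T_\alpha=\int A'\,(G-\sigma H)(U|\tilde U)\,dy+\omega Y+\frac1\varepsilon\int A\,\tilde j\cdot DH_v(\tilde U)W\,dy,\tag{3.11}$$
where
$$Y=\int\big(A\,D^2H(\tilde U)\tilde U'\cdot W-A'H(U|\tilde U)\big)dy.$$
We have $W=\iota w+(0,k)+O(r|w|)$. By (2.3),
$$(G-\sigma H)(U|\tilde U)=\tfrac12\sum_i(\lambda_i-\lambda_1)w_i^2+O\big(r|W|^2+|W||k|\big).$$
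Since $A'=-\Lambda sz'A$, the first term of (3.11) is at most $-\Lambda c_0s\|w_\perp\|_z^2+\mathcal R$.

Next, $\tilde U'=-sz'(\iota e_1+O(r))$, so (2.3) gives $Y=-s\bar g+O(rs\|W\|_z)$. By (3.8),
$$\omega Y=-\kappa s\bar g^2+\mathcal R.$$

*Step 2: the relaxation terms.* By (2.2),
$$H_v(U)-H_v(\tilde U)=\mathsf N(U)k+O(\varepsilon sz'|W|).$$
Young's inequality shows that the $R_v$ part of the integral in (3.9) is of type $\mathcal R$. Up to $\mathcal R$, the rest of that integral and the last term of (3.11) add up to
$$-\frac1\varepsilon\int_{\mathcal W}A\big(H_v(U)-H_v(\tilde U)\big)\cdot k\,dy-\frac1\varepsilon\int A\,\tilde j\cdot H_v(U|\tilde U)\,dy,$$
where $H_v(U|\tilde U)=H_v(U)-H_v(\tilde U)-DH_v(\tilde U)W$. By (2.3),
$$H_v(U|\tilde U)=-\tfrac12\mathsf N(U_*)f''(u_*)(w,w)+O\big(r|W|^2+|W||k|\big).$$
Also $\tilde j/\varepsilon=\nu sz'(e_1+O(r))$ and $\nu\,\mathsf N(U_*)e_1=\ell+O(r)$. The sum is therefore at most
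$$-\frac1\varepsilon\int_{\mathcal W}\sum_i\frac{k_i^2}{a^2-\lambda_i^2}\,dy+\frac{\kappa s}2\|g\|_z^2+C_0s\|w\|_z\|w_\perp\|_z+\mathcal R.\tag{3.12}$$

*Step 3: the corrector.* For $b\in L^2(dz)$, the function $\mathcal Pb$ belongs to $H_0^1(0,1)$ in the variable $z$. We use two Hardy inequalities:
$$\int_0^1\frac{(\mathcal Pb)^2}{z(1-z)}dz\le\frac12\|b-\bar b\|_z^2,\qquad \int_0^1\frac{(\mathcal Pb)^2}{z^2(1-z)^2}dz\le C_0\|b\|_z^2.$$
The second is classical. The first holds because the positive function $\phi=z(1-z)$ solves $-\phi''=2\phi/(z(1-z))$. With (3.6) they give
$$\int Z^2dy\le(1+O(r))\frac{\varepsilon\nu}{\kappa s}\|g-\bar g\|_z^2,\qquad \Big|\int(\mathcal Pb_1)\,b_2\,dy\Big|\le C_0\frac\varepsilon s\|b_1\|_z\|b_2\|_z.\tag{3.13}$$
In particular $|\mathcal K_\alpha|\le C\varepsilon$.

In the variables $(t,y)$, subtracting the profile equations gives
$$g_t+(p-\omega g)_y=\ell\cdot R_u-\omega sz',$$
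$$p_t-(2\sigma+\omega)p_y+\nu g_y=\varepsilon^{-1}\ell\cdot(R_v-k)-\sigma\,\ell\cdot R_u.$$
Since $Z_y=(g-\bar g)z'$, integration by parts yields
$$\begin{aligned}\dot{\mathcal K}_\alpha={}&-\beta\nu\|g-\bar g\|_z^2+\frac\beta\varepsilon\int Zk_1\,dy-\beta\int Z\,\ell\cdot\Big(\frac{R_v}\varepsilon-\sigma R_u\Big)dy\\ &+\beta(2\sigma+\omega)\int(g-\bar g)p\,dz-\beta\int(\mathcal Pg_t)\,p\,dy.\end{aligned}\tag{3.14}$$
The identity $\mathcal P(b_y)=z'b-\mathcal P(bz''/z')$ and (3.13) give
$$\Big|\int(\mathcal Pg_t)p\,dy\Big|\le C\|p\|_z\Big(\|p\|_z+|\omega|\|g\|_z+s|\omega|+\frac\varepsilon s\|R_u\|_z\Big).$$
Because $\ell$ is a left eigenvector at $u_*$, we have $p=k_1+O(r|w|)$. Also $\varepsilon\|R_u\|_z\le C(\varepsilon s)^{1/2}\|R_u\|\le Cs\|R_u\|$. Together with (3.8) and (3.13), these bounds show that the last three terms of (3.14) are of type $\mathcal R$.

For the second term, Young's inequality and (3.13) give
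$$\begin{aligned}\frac\beta\varepsilon\int_{\mathcal W}Zk_1\,dy&\le\frac3{4\nu\varepsilon}\int_{\mathcal W}k_1^2\,dy+\frac{\beta^2\nu}{3\varepsilon}\int Z^2dy\\ &\le\frac3{4\nu\varepsilon}\int_{\mathcal W}k_1^2\,dy+\frac34\kappa s\|g-\bar g\|_z^2+\mathcal R.\end{aligned}$$
Since $\beta\nu=\frac32\kappa s$, we conclude that
$$\dot{\mathcal K}_\alpha\le-\frac34\kappa s\|g-\bar g\|_z^2+\frac3{4\nu\varepsilon}\int_{\mathcal W}k_1^2\,dy+\mathcal R.\tag{3.15}$$

*Step 4: conclusion.* Add the bounds of Step 1, (3.12) and (3.15). Use $\|g\|_z^2=\bar g^2+\|g-\bar g\|_z^2$ and $\nu=a^2-\lambda_1^2+O(r)$. The left side of (3.9) is at most
$$-\frac{\kappa s}4\|g\|_z^2+C_0s\|w\|_z\|w_\perp\|_z-\Lambda c_0s\|w_\perp\|_z^2-c_0\mathcal D+\mathcal R.$$
Choosing $\Lambda$ large and then $r$ small proves (3.9).

The bound (3.10) follows by taking absolute values in (3.11) and (3.14). One uses $|W|\le C$, $|H_v(\tilde U)|\le C\varepsilon sz'$, $|Z|\le Cz(1-z)$ and $\int z(1-z)\,dy\le C\varepsilon/s$. ∎

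### 3.4. Front tracking steered by the network

A *configuration* is a finite ordered list of fronts with nondecreasing labels, in which consecutive fronts share their intermediate state. It defines a step function $\psi(t,\xi)$.

Two fronts *approach* if the left one has the higher family, or if they belong to the same genuinely nonlinear family and one of them is a shock. Let
$$\mathcal V=\sum_\alpha|s_\alpha|,\qquad Q=\sum_{\text{approaching pairs}}|s_\alpha s_{\alpha'}|.$$
We use four operations. Each of the first three has an *amount* $\mathcal I$.

1. *Simplified interaction* [5, Chapter 7]. Take two consecutive approaching fronts with the same label. If their families differ, exchange them and keep the physical strengths. Otherwise merge them and add their strengths. The mismatch with the old right state is carried by a non-physical front placed on the right, which replaces the incoming non-physical front if there is one. Here $\mathcal I=|s_\alpha s_{\alpha'}|$.
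2. *Resolution.* Replace a non-physical front by its Riemann fan. Here $\mathcal I=s_\alpha$.
3. *Exact interaction.* Replace two consecutive fans with the same label by the fan joining their outer states. Here $\mathcal I$ is the sum of $|s_\alpha s_{\alpha'}|$ over the approaching pairs in the two fans.
4. *Gathering.* Move all fronts in an interval to one point of it, keeping their order.

In operations 1 and 3, the standard interaction estimates [5, Chapter 7] show that the sum of the signed strengths of each family changes by $O(\mathcal I)$. They also give $\Delta\mathcal V\le O(\mathcal I)$ and $\Delta Q\le-\mathcal I+O(\mathcal I\mathcal V)$. In operation 2, $\Delta\mathcal V\le-\mathcal I/2$ and $\Delta Q\le\mathcal I\mathcal V/2$. Hence, for $K_1$ large and $\mathcal V$ small, $\Upsilon=\mathcal V+K_1Q$ drops by at least $\mathcal I/4$ in operations 1–3. Gathering, and splitting a rarefaction into smaller fronts, do not change $\Upsilon$.

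Define the weight $A(t,\xi)$ by
$$\log A=\Lambda\sum_{\substack{\text{family }1\\ \xi_\alpha>\xi}}|s_\alpha|+\Lambda\sum_{\substack{\text{family }n\\ \xi_\alpha<\xi}}|s_\alpha|+\sum_{\substack{\text{contacts}\\ \xi_\alpha<\xi}}s_\alpha+K_2\Upsilon.$$
Its jumps obey (3.4). Away from the label at which one of operations 1–3 occurs, the three sums together increase by at most $C_0(1+\Lambda)\mathcal I$. So for $K_2$ large, depending on $\Lambda$, these operations do not increase $A$ almost everywhere. They leave $\psi$ unchanged almost everywhere.

The algorithm is as follows.

- At $t=0$, sample $u_0\circ\xi(0,\cdot)^{-1}$ on the grid $h\mathbb Z$ and resolve each jump into its fan.
- At each positive multiple of $\tau$, resolve all non-physical fronts. Gather each grid cell at its left endpoint, and reduce it to one fan by exact interactions.
- After either of these steps, split the rarefactions into fronts of strength at most $\delta$.
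- At all times, apply simplified interactions as long as possible. Whenever an active shock and another front of its family are at distance at most $d$, gather the closed interval between them and apply simplified interactions again.
- Between these *events*, passive fronts move with speed $\mu_\alpha$ and active shocks move by (3.7).

We call a time *crowded* if some active shock has another physical front within label distance $d$.

**Lemma 3.4.** The algorithm is defined on $[0,T]$ and has the following properties.

1. $\mathcal V=O(r)$, $A=1+O(r)$, the labels are bounded, and there are at most $N_0=C\delta^{-4}$ physical fronts.
2. There are at most $C\delta^{-14}$ event times.
3. $\int_0^T\sum_{\text{non-physical}}s_\alpha\,dt\le C\delta^2$.
4. The sum, over all gatherings, of the length of the interval times the strength gathered is at most $C\delta^2$.
5. The crowded times have measure at most $C\delta^6$.

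*Proof.* Monotonicity of $\Upsilon$ gives $\mathcal V=O(r)$, $A=1+O(r)$ and $\sum\mathcal I=O(r)$. By (3.8), the speed of each physical front is within $O(r)$ of a value that depends only on its family, and these values are distinct.

Once an event has been processed, fronts with equal labels are ordered by family. Within one family they are contacts or non-physical fronts with equal speeds, or rarefaction fronts with increasing speeds. The motion therefore continues for a positive time, and only approaching fronts can meet.

Consider one step of length $\tau$. It starts with at most $C/h+C/\delta\le N_0$ physical fronts, and no others are created during the step. Rarefaction fronts do not grow. There are at most $N_0$ mergers, and each gathering of length at most $d$ causes one of them.

Each exchange of two physical fronts lowers the number of physical pairs that are out of family order, and mergers do not raise this number. So there are at most $N_0^2$ such exchanges. Hence at most $2N_0^2$ non-physical fronts are created, and each crosses at most $N_0$ physical fronts. Summing over the $O(1/\tau)$ steps gives $CN_0^3/\tau=C\delta^{-14}$ event times.

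The total displacement caused by gatherings is at most $C(h+N_0d)/\tau\le C\delta^2$. The same bound holds for the sum in property 4. As the speeds are bounded, induction over the steps keeps the labels in a fixed interval, which justifies the count of grid cells.

Within a step, the total non-physical strength is at most $C$ times the sum of the amounts $\mathcal I$ in that step. Multiplying by $\tau$ and summing proves property 3.

At a crowded time that is not an event time, two neighbouring physical fronts of different families are within distance $d$. Their relative speed has a fixed sign and is bounded away from zero. So this lasts for a time at most $Cd$, unless the pair is changed or displaced. A physical interaction creates at most three new neighbouring pairs, and a gathering affects at most $N_0+1$. There are thus $O(N_0^2)$ pairs to count in each step, and the crowded times have measure at most $CN_0^2d/\tau=C\delta^6$. ∎

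### 3.5. From generalization error to relative entropy

Define
$$\mathcal H(t)=\int A(t,\xi)\,H\big(U\,|\,\mathcal U(\psi(t,\xi))\big)\,dx,\qquad \xi=\xi(t,x).$$
It is comparable to $\|U-\mathcal U(\psi\circ\xi)\|^2$. Let $\mathcal G(t)=\sum_{\text{active}}|s_\alpha|\,\|W_\alpha\|_z^2$ at times that are not crowded, and $\mathcal G(t)=0$ at crowded times.

**Proposition 3.5.** We have
$$\sup_{t\le T}\mathcal H(t)+\int_0^T\mathcal G\,dt\le C(\mathcal E^2+\delta^2).$$

*Proof.* Let $\Phi^{-\infty}$ be the weighted relative entropy at the left far-field state. Put
$$\Phi=\Phi^{-\infty}+\sum_\alpha(\Phi_\alpha-\Phi_\alpha^-),\qquad \mathcal F=\int\Phi\,dx+\sum_{\text{active}}\mathcal K_\alpha,$$
and define $\Gamma$ in the same way as $\Phi$.

If each layer is replaced by a sharp jump at $\xi=\xi_\alpha$, the sum telescopes to the integrand of $\mathcal H$. This replacement changes the integral by $O(d|s_\alpha|)$ for a passive front and by $O(\varepsilon)$ for an active one. Hence
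$$|\mathcal F-\mathcal H|\le C(d+N_0\varepsilon)\le Cd.\tag{3.16}$$

Operations 1–3 do not increase $\mathcal H$. A gathering changes $A$ and $\psi$ only on its interval, and by at most $C$ times the strength gathered. By Lemma 3.4 and (3.16), the upward jumps of $\mathcal F$ at all event times add up to at most $C\delta^2+Cd\,\delta^{-14}\le C\delta^2$.

Between events, (3.1) gives
$$\begin{aligned}\dot{\mathcal F}={}&\sum_\alpha\mathcal T_\alpha+\sum_{\text{active}}\dot{\mathcal K}_\alpha+\int\Phi_u\cdot R_u\,dx\\ &+\frac1\varepsilon\int\Big(\hat AH_v(U)-\sum_{\text{active}}A_\alpha H_v(\tilde U_\alpha)\Big)\cdot(R_v-j)\,dx.\end{aligned}$$
Here $\hat A=1+O(r)$ is the coefficient of $H(U)$ in $\Phi$, and $A_\alpha$ is the weight in the layer of $\alpha$. Passive layers do not appear in the last sum because $H_v$ vanishes at equilibria.

Lemma 3.1 gives $\|\Phi_u\|\le C$. By Lemma 3.2 and the bound $N_0\delta^6\le C\delta^2$ for the passive shocks, the passive fronts and the term in $\Phi_u$ contribute at most $C\mathcal B$, where
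$$\mathcal B=\delta^2+\sum_{\text{non-physical}}s_\alpha+\|R_u\|+d^{-1/2}\|j\|+\varepsilon^{-1}\|R_v\|^2.$$

Suppose $t$ is not crowded. The windows of the active shocks are then disjoint, and none meets the transition region of a passive physical front. Non-physical fronts do not change the weight. So in the window of $\alpha$ we have $\hat A=A_\alpha$, up to the exponentially small tails of the other active layers. Apply (3.9) in each window and (3.2) outside the windows. All tails together contribute at most $CN_0\Theta\le C\mathcal B$. We obtain
$$\dot{\mathcal F}\le-c\mathcal G+C\mathcal B.$$

If $t$ is crowded, use (3.10), and use (3.2) on the whole line. Since $\sum_{\text{active}}|s_\alpha|^{1/2}\le CN_0^{1/2}$, this gives $\dot{\mathcal F}\le CN_0+C\mathcal B$.

By Lemma 3.4, the integral of $N_0$ over the crowded times is at most $C\delta^2$. By Lemmas 3.1 and 3.4,
$$\int_0^T\mathcal B\,dt\le C\big(\delta^2+\varepsilon^{1/2}+(\varepsilon/d)^{1/2}+\mathcal E^2\big)\le C(\delta^2+\mathcal E^2).$$
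Finally, $\mathcal H(0)\le C(\mathcal L_{\rm data}+h)$. Integrating in time and using (3.16) completes the proof. ∎

### 3.6. Convergence to the entropy solution

We use the following facts from [5, Chapters 2, 8 and 9]; see also [3]. A strictly hyperbolic system with genuinely nonlinear or linearly degenerate fields generates a semigroup $S_t$ on functions of small total variation. It is Lipschitz in $L^1$. On step functions it agrees, for short times, with the juxtaposition of Lax's Riemann solutions. For a Lipschitz curve $t\mapsto\psi(t)$ in its domain,
$$\|\psi(t)-S_t\psi(0)\|_{L^1}\le C\int_0^t\liminf_{\theta\downarrow0}\theta^{-1}\|\psi(t'+\theta)-S_\theta\psi(t')\|_{L^1}\,dt'.\tag{3.17}$$
If the curve has jumps in time, their $L^1$ sizes are added to the integral. The entropy solution $\bar u$ is the semigroup trajectory starting from $u_0$.

**Theorem 3.6 (error bound through shocks).** Under Assumption 2.1 there is $r>0$, depending only on the system, $u_*$ and $a$, with the following property. For all $L,T>0$ and every bounded interval $I$ there is a constant $C$ such that
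$$\sup_{0\le t\le T}\Big(\|u(t)-\bar u(t)\|_{L^1(I)}+\|u(t)-\bar u(t)\|_{L^2(\mathbb R)}^2\Big)\le C\big(\mathcal E+\varepsilon^{1/23}\big)\tag{3.18}$$
for every $\varepsilon\in(0,1]$, every $r$-small datum $u_0$, and every $r$-admissible $U=(u,v)$ with $\mathcal E\le1$.

In particular, a family of $r$-admissible networks converges to $\bar u$ in $L^\infty(0,T;L^2(\mathbb R))$ whenever $\varepsilon\to0$, $\mathcal L_{\rm data}\to0$ and $\mathcal L_{\rm pde}=o(\varepsilon)$.

*Proof.* By Lemma 3.1 we may assume that $\delta$ is small. Let $\bar\xi$ be defined by (3.3) with $\mathcal U(\bar u)$ in place of $U$, and define $\hat u$ by $\bar u(t,x)=\hat u(t,\bar\xi(t,x))$.

In case (A), $\xi=\bar\xi$ is a translation of $x$. In case (B), $\hat u$ represents an admissible BV solution of the Euler equations in Lagrangian coordinates [29]. By the uniqueness theorem of [7], it is a trajectory of the semigroup of that system. In both cases, let $S_t$ be the semigroup in the label variable. The numbers $\mu_\alpha$ are the shock, contact and characteristic speeds of the corresponding system.

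The integrand of (3.17) for our $\psi$ is therefore at most
$$C\Big(\sum_{\text{active}}|s_\alpha||\dot\xi_\alpha-\mu_\alpha|+\sum_{\text{rarefactions}}s_\alpha^2+\sum_{\text{non-physical}}s_\alpha\Big).$$
By (3.8) and the Cauchy–Schwarz inequality, the first sum is at most $C\mathcal G^{1/2}$ at times that are not crowded. It is bounded at crowded times. The second sum is at most $C\delta$. Lemma 3.4 and Proposition 3.5 now give
$$\|\psi(t)-S_t\psi(0)\|_{L^1}\le C(\mathcal E+\delta).\tag{3.19}$$

Take $I_0$ so far to the left that $\bar u$ and $\psi\circ\xi$ equal the left far-field state on it for all $t\le T$. This is possible because all speeds are bounded. Enlarge $I$ so that it contains $I_0$, and so that $\bar u$, $\psi\circ\xi$ and $\hat u\circ\xi$ equal the far-field states outside $I$. From (3.3) and Proposition 3.5,
$$\sup_I|\xi-\bar\xi|(t)\le C_0\|u(t)-\bar u(t)\|_{L^1(I)}+C(\mathcal E+\delta).\tag{3.20}$$
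Since $\hat u(t)$ has total variation $O(r)$ and $\bar\xi$ is bi-Lipschitz,
$$\|\hat u\circ\xi-\hat u\circ\bar\xi\|_{L^1(I)}\le C_0r\sup_I|\xi-\bar\xi|.\tag{3.21}$$
At $t=0$, these two bounds and the sampling error $O(h)$ give $\|\psi(0)-\hat u(0)\|_{L^1}\le C(\mathcal E+\delta)$. With (3.19) and the Lipschitz property of $S_t$, we get $\|\psi(t)-\hat u(t)\|_{L^1}\le C(\mathcal E+\delta)$.

Now write
$$u-\bar u=(u-\psi\circ\xi)+(\psi-\hat u)\circ\xi+(\hat u\circ\xi-\hat u\circ\bar\xi).$$
The first two terms are $O(\mathcal E+\delta)$ in $L^1(I)$. By (3.20) and (3.21), the third is at most $C_0r\|u-\bar u\|_{L^1(I)}+C(\mathcal E+\delta)$. For small $r$ we can absorb the first part of this bound, which proves the $L^1$ estimate.

The $L^2$ estimate on $I$ follows because $u$ and $\bar u$ are bounded. Outside $I$ we have $\bar u=\psi\circ\xi$, and Proposition 3.5 applies. ∎

**Remark 3.7 (scope).** The radius $r$ is independent of $\varepsilon$, $L$ and $T$, but it is small and we have not computed it. We do not claim that it covers the amplitudes of the benchmarks in [24]. The losses are integrals, so a sampled loss requires an additional quadrature estimate. The theorem does not assert that training reaches a given loss, and it does not cover a stage with $\varepsilon=0$. For $\mathcal E>1$ the $L^1$ bound (1.2) is trivial, since $u$ is bounded.

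## 4. Sharpness of the loss threshold

**Proposition 4.1.** Let Assumption 2.1 hold, let $r$ be as in Theorem 3.6, and let $I=[-aT,aT]$. There are $c,C>0$ with the following property. For every integer $m\ge1$ and every $0<s\le cr/m$, there are an $r$-small Riemann datum and $r$-admissible functions $U^\varepsilon$ such that
$$\mathcal L_{\rm data}\le Cm^2s\,\varepsilon,\qquad \limsup_{\varepsilon\to0}\frac{\mathcal L_{\rm pde}}\varepsilon\le Cms^3,$$
$$\liminf_{\varepsilon\to0}\|u^\varepsilon(T)-\bar u(T)\|_{L^1(I)}\ge cms^2.$$

*Proof.* Put $u^0=u_*$. For $1\le i\le m$, choose $u^i$ so that the jump from the left state $u^i$ to the right state $u^{i-1}$ is a $1$-shock of strength $-s$. Let $\sigma_i$ be its speed and $\tilde U_i$ its profile. Lax's inequalities give $\sigma_1<\dots<\sigma_m$.

Let $u_0=u^0$ for $x<0$ and $u_0=u^m$ for $x>0$. Superpose the reversed profiles:
$$U^\varepsilon(t,x)=U_*+\sum_{i=1}^m\big(\tilde U_i(\sigma_it-x)-\mathcal U(u^{i-1})\big).$$
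This function is $r$-admissible if $c$ is small. The bound on $\mathcal L_{\rm data}$ follows from (3.6). By (3.5), $R_u=0$ and
$$R_v=2\sum_i\tilde j_i+\mathcal N,\qquad \mathcal N=f(u_*)+\sum_i\big(f(\tilde u_i)-f(u^{i-1})\big)-f(u^\varepsilon).$$

At a point $(t,x)$, choose $i$ so that $\sigma_it$ is nearest to $x$. All other profiles are exponentially close to their end states, and $\mathcal N$ would vanish if they were equal to them. Thus $\mathcal N$ and the products $|\tilde j_i||\tilde j_{i'}|$, $i\ne i'$, are bounded by $C'e^{-c'(t+|x|)/\varepsilon}$, with constants depending on $m$ and $s$. They contribute $O(\varepsilon^2)$ to $\mathcal L_{\rm pde}$. By (3.5) and (3.6), $\int|\tilde j_i|^2dy\le C\varepsilon s^3$. This proves the bound on $\mathcal L_{\rm pde}$.

The entropy solution contains a centred $1$-rarefaction of strength $ms(1+O(r))$. Hence $\lambda_1(\bar u(T,x))=x/T$ on a subinterval of $I$ of length at least $cms$. The limit of $u^\varepsilon(T)$ is constant on each of $m+1$ intervals. Its $L^1(I)$ distance from $\bar u(T)$ is therefore at least $c(ms)^2/(m+1)$. ∎

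Taking $s=cr/m$ gives $\limsup\mathcal E\le C/m$ and a limiting error of at least $c/m$. So the term $\mathcal E$ in (3.18) cannot be replaced by any function that is $o(\mathcal E)$ as $\mathcal E\to0$.

Taking $m=1$ gives $\mathcal L_{\rm data}+\mathcal L_{\rm pde}\le Cs\varepsilon$ for small $\varepsilon$. So for every $K>0$ there are a datum and an admissible family with total loss at most $K\varepsilon$ that converges to a non-entropic solution. The stage tolerance of [24] is proportional to $\varepsilon$ and thus lies exactly at the borderline. Within the scope of Theorem 3.6, multiplying it by any factor that tends to zero makes it sufficient.

## 5. Conclusion

For genuinely nonlinear $2\times2$ systems with a convex entropy and for the full Euler equations, the Jin–Xin loss controls the error to small BV entropy solutions on any bounded time interval. The network must stay in a small ball, but it needs no variation bound. The dependence on $\mathcal L_{\rm pde}/\varepsilon$ is optimal.

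The exponent $1/23$ comes from counting interactions, and we do not expect it to be optimal. Large amplitudes remain open. So do genuinely nonlinear intermediate families, for which one scalar weight cannot favour both the faster and the slower waves.

## Appendix A. Weak shock profiles

We derive (3.5) and (3.6) by the centre manifold argument of [25]. A travelling wave of (2.1) with speed $\sigma$ and left state $\mathcal U(u^-)$ satisfies $\tilde v=f(u^-)+\sigma(\tilde u-u^-)$ and
$$\varepsilon\nu\,\tilde u'=f(\tilde u)-f(u^-)-\sigma(\tilde u-u^-).$$
These equations give (3.5).

Regard $\sigma$ and $f(u^-)-\sigma u^-$ as parameters. At $u_*$, with $\sigma=\lambda_1$, the linearization has a simple zero eigenvalue, and its other eigenvalues are real and nonzero. There is therefore a locally invariant curve $\gamma(\theta)$, parametrized by $\theta=\ell\cdot\tilde u$, that contains all nearby equilibria. It satisfies $\gamma'=e_1+O(r)$ and $|\gamma''|\le C_0$, uniformly in the parameters.

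On this curve the equation becomes $\varepsilon\nu\theta'=F(\theta)$, where
$$F(\theta)=\ell\cdot\big(f(\gamma)-f(u^-)-\sigma(\gamma-u^-)\big).$$
The function $F$ vanishes at $\theta^\pm=\ell\cdot u^\pm$, and
$$F''=\ell\cdot f''(\gamma',\gamma')+\ell\cdot(f'-\sigma)\gamma''=\kappa+O(r).$$
Hence $F=\frac12(\kappa+O(r))(\theta-\theta^-)(\theta-\theta^+)$ and $|F'|\le C_0s$ between the two zeros. Substituting $\theta=\theta^--sz$ gives (3.6).

## References

1. G. Bellettini, L. Bertini, M. Mariani and M. Novaga, Γ-entropy cost for scalar conservation laws, *Arch. Ration. Mech. Anal.* 195 (2010).
2. S. Bianchini, Hyperbolic limit of the Jin–Xin relaxation model, *Comm. Pure Appl. Math.* 59 (2006).
3. S. Bianchini and A. Bressan, Vanishing viscosity solutions of nonlinear hyperbolic systems, *Ann. of Math.* 161 (2005).
4. F. Bouchut, Construction of BGK models with a family of kinetic entropies for a given system of conservation laws, *J. Stat. Phys.* 95 (1999).
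5. A. Bressan, *Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem*, Oxford University Press, 2000.
6. A. Bressan, M. T. Chiri and W. Shen, A posteriori error estimates for numerical solutions to hyperbolic conservation laws, *Arch. Ration. Mech. Anal.* 241 (2021).
7. A. Bressan and C. De Lellis, A remark on the uniqueness of solutions to hyperbolic conservation laws, *Arch. Ration. Mech. Anal.* 247 (2023).
8. J. Cao, B. Li and H. Li, A neural network method for scalar conservation laws with convergence rates for shock waves, arXiv:2604.27458.
9. G. Chen, C. Faile and S. G. Krupa, Solutions to conservation laws are Hölder-stable in $L^2$ in the weak-BV setting, arXiv:2507.23645.
10. G. Chen, M.-J. Kang and A. F. Vasseur, From Navier–Stokes to BV solutions of the barotropic Euler equations, arXiv:2401.09305.
11. G. Chen, S. G. Krupa and A. F. Vasseur, Uniqueness and weak-BV stability for $2\times2$ conservation laws, *Arch. Ration. Mech. Anal.* 246 (2022).
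12. C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed., Springer, 2016 (general reference for wave curves and relative entropy).
13. T. De Ryck, S. Mishra and R. Molinaro, wPINNs: Weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws, *SIAM J. Numer. Anal.* 62 (2024).
14. J. Dolbeault, C. Mouhot and C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, *Trans. Amer. Math. Soc.* 367 (2015).
15. C. Faile, I. Lacroix-Violet and A. F. Vasseur, Uniqueness and stability of entropy waves among vanishing dissipation limits from the Navier–Stokes–Fourier system, arXiv:2610.14383.
16. J. Giesselmann and S. G. Krupa, Theory of shifts, shocks, and the intimate connections to $L^2$-type a posteriori error analysis of numerical schemes for hyperbolic problems, arXiv:2306.06538.
17. J. Giesselmann, C. Makridakis and T. Pryer, A posteriori analysis of discontinuous Galerkin schemes for systems of hyperbolic conservation laws, arXiv:1405.7616.
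18. J. Giesselmann and A. Sikstel, A-posteriori error estimates for systems of hyperbolic conservation laws, arXiv:2305.01340.
19. W. Golding, S. G. Krupa and A. F. Vasseur, Sharp $a$-contraction estimates for small extremal shocks, arXiv:2012.09261.
20. J. Glimm, Solutions in the large for nonlinear hyperbolic systems of equations, *Comm. Pure Appl. Math.* 18 (1965) (origin of the functional $\Upsilon$).
21. S. Jin and Z. Xin, The relaxation schemes for systems of conservation laws in arbitrary space dimensions, *Comm. Pure Appl. Math.* 48 (1995).
22. M.-J. Kang and A. F. Vasseur, Contraction property for large perturbations of shocks of the barotropic Navier–Stokes system, *J. Eur. Math. Soc.* 23 (2021).
23. M.-J. Kang, A. F. Vasseur and Y. Wang, Time-asymptotic stability of generic Riemann solutions for compressible Navier–Stokes–Fourier equations, arXiv:2306.05604.
24. E. Lorin, Y. Tang, X. Yang and Y. Zhu, A Jin–Xin relaxation gradual convergence method for conservation-law PINNs, arXiv:2608.22493.
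25. A. Majda and R. L. Pego, Stable viscosity matrices for systems of conservation laws, *J. Differential Equations* 56 (1985).
26. R. Natalini, Convergence to equilibrium for the relaxation approximations of conservation laws, *Comm. Pure Appl. Math.* 49 (1996).
27. D. Serre, Relaxations semi-linéaire et cinétique des systèmes de lois de conservation, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000).
28. D. Serre and A. F. Vasseur, About the relative entropy method for hyperbolic systems of conservation laws, *Contemp. Math.* 658 (2016).
29. D. H. Wagner, Equivalence of the Euler and Lagrangian equations of gas dynamics for weak solutions, *J. Differential Equations* 68 (1987).
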